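# HOW NONLINEAR MUST LEARNED LABEL SHIFT CORRECTION BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to test-agnostic long-tail learning trains a shallow network, on simulated test sets, to map a classifier's aggregated predictions to the test label distribution. Its analysis assumes that training approaches the Bayes estimator. We determine the polynomial degree this requires. Suppose the label distribution has a Dirichlet prior, and let $\lambda$ be the number of test examples divided by the total Dirichlet concentration. We prove that polynomials of degree $\exp(O_\varepsilon(\sqrt{1+\lambda}))$ in the prediction histogram attain $1+\varepsilon$ times the Bayes error for every class. This holds for every confusion matrix, including singular ones, for arbitrarily long-tailed Dirichlet priors, and for any number of classes. Conversely, degree $\exp(\Omega(\sqrt\lambda/\log^2\lambda))$ can be necessary to come within any fixed factor of the Bayes error. The optimal degree is therefore $\exp(\lambda^{1/2+o(1)})$. In particular, for bounded $\lambda$, one fixed two-layer architecture of polynomial size is nearly Bayes-optimal for every black box.

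## 1 INTRODUCTION

A classifier trained on long-tailed data is often deployed where the class frequencies are unknown. Its logits can be adjusted once these frequencies have been estimated from unlabeled data. Black box shift estimation (BBSE) does so by applying the inverse confusion matrix to the histogram of predictions (Lipton et al., 2018). This is unreliable when the matrix is poorly conditioned or there are few test examples per class.

The label shift correction (LSC) paper (Anonymous) replaces the inverse by a learned map, in a framework called generalized black box shift estimation (GBBSE). Its Theorem 3.2 bounds the error of the Bayes estimator under a uniform prior and an invertible confusion matrix. The accompanying remark supposes that training brings the learned map close to that estimator.

That supposition needs proof. The Bayes estimator is a ratio of high-dimensional integrals. Under long-tailed priors the posterior need not be log-concave, and information about one class can pass through long chains of confusable classes. It is not evident that a shallow estimator of reasonable size can compete.

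We measure the nonlinearity of an estimator by its polynomial degree, so that BBSE has degree one. We make three contributions. **1)** We prove that a degree independent of the number of classes and of the confusion matrix attains the Bayes error up to a factor $1+\varepsilon$. **2)** We prove a lower bound that matches this degree up to logarithmic factors in the exponent. **3)** We deduce estimation and classification guarantees for a two-layer estimator trained only by simulation.

## 2 RELATED WORK

**Label shift estimation.** Finite-sample guarantees for BBSE, maximum likelihood and feature matching depend on a smallest singular value or eigenvalue (Lipton et al., 2018; Garg et al., 2020; Dussap et al., 2023). They do not compare with the Bayes error of the instance. Our model also describes inference for one document in a topic model. There, Arora et al. (2016) analyze thresholded linear estimators under a condition number assumption, and Sontag & Roy (2011) prove worst-case hardness results.

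**Low-degree estimation.** Schramm & Wein (2022) study the best error attainable at a given degree. Montanari & Wein (2022) show that constant degree matches approximate message passing in rank-one matrix estimation, and so can fall short of the Bayes error. Koehler & Mossel (2022) prove degree lower bounds for reconstruction on trees. We know of no earlier bound on the degree needed for Bayes optimality that is uniform over all mixing matrices and dimensions.

**Tools.** Our upper bound starts from the self-decomposability of gamma and negative binomial laws (Steutel & van Harn, 1979; Gaver & Lewis, 1980). Noise operators with a complex parameter are classical in Gaussian space (Epperson, 1989). Bounding composition operators through positive kernels appears in Jury (2007). Composing with a conformal map before truncating a series is familiar from Barvinok (2016).

## 3 THE DEGREE OF LABEL SHIFT CORRECTION

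We first fix the model. We then state the two degree bounds and their consequence for training.

### 3.1 Preliminaries

**Problem Setting.** There are $K$ classes, and a black box has $J$ possible outputs, such as pseudo-labels or lists of top-ranked labels. Let $C_{jk}$ be the probability of output $j$ on class $k$. We assume only that the columns of $C$ are probability vectors. The test label distribution and the histogram of $M$ test outputs are

$$\pi\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K),\qquad Y\mid\pi\sim\mathrm{Multinomial}(M,C\pi).$$

Put $\theta=\sum_k\alpha_k$ and $\lambda=M/\theta$. The uniform prior analyzed for GBBSE has $\alpha_k=1$, and $\lambda$ is then the number of test examples per class. Small $\alpha_k$ give long-tailed distributions whose head classes are not known in advance.

For $u\in\mathbb R^K$, define

$$R(u)=\min_g\mathbb E\,(u^\top\pi-g(Y))^2,\qquad R_D(u)=\min_{\deg g\le D}\mathbb E\,(u^\top\pi-g(Y))^2 .$$

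The first minimum is over all functions and the second is over polynomials. The Bayes estimator is $g^*(Y)=\mathbb E[\pi\mid Y]$, and its total squared error is $R^*=\sum_kR(e_k)$.

### 3.2 A Dimension-Free Degree Attains the Bayes Error

**Theorem 3.1** (Sufficient degree). *Let $0<\varepsilon\le1$ and*

$$D\ \ge\ 2\,(100/\varepsilon)^{4\sqrt{1+\lambda}}. \tag{1}$$

*Then $R_D(u)\le(1+\varepsilon)R(u)$ for every confusion matrix, every Dirichlet prior and every $u$.*

**Remark.** The guarantee is multiplicative and holds for each class separately, so it is as strong for tail classes as for head classes. At fixed $\lambda$, the degree does not depend on $K$, $J$, the conditioning of $C$ or the smallest $\alpha_k$. Appendix A contains the proof.

### 3.3 The Square Root in the Exponent Is Necessary

**Theorem 3.2** (Necessary degree). *For every $\Gamma>1$ there is $c_\Gamma>0$ such that the following holds for all sufficiently large $\lambda$. There are a symmetric Dirichlet prior, a confusion matrix and a class $k$ such that, with $M=\lfloor\lambda\theta\rfloor$,*

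$$R_D(e_k)>\Gamma R(e_k)\qquad\text{for all }D\le\exp\!\big(c_\Gamma\sqrt\lambda/\log^2\lambda\big).$$

**Remark.** Fix $\Gamma>1$. Let $D^*(\lambda)$ be the least degree that is within a factor $\Gamma$ of the Bayes error, for every class, in every instance with $M/\theta\le\lambda$. The two theorems give

$$D^*(\lambda)=\exp\!\big(\lambda^{1/2+o(1)}\big).$$

The estimator that beats the polynomials in Theorem 3.2 is an explicit deep ReLU network. Appendix B contains the proof.

### 3.4 A Provable Instantiation of GBBSE

Let $d=\binom{J+D}{D}$. For generic $w_1,\dots,w_d\in\mathbb R^J$, the units $(1+w_i^\top Y)^D$ span the polynomials of degree at most $D$. It is therefore enough to train an output layer.

We use the predictor of Forster & Warmuth (2002), which is least squares with a shrinkage depending on leverage. Given $Q$ i.i.d. examples with $d$ features and responses in $[-1,1]$, its expected squared error exceeds that of the best linear predictor by at most $2d/Q$.

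> **Algorithm 1: Polynomial GBBSE**
> 1. Simulate $Q$ independent pairs $(\pi,Y)$ from the model.
> 2. Compute the $d$ hidden units for each histogram.
> 3. Fit the Forster–Warmuth predictor to each coordinate of $\pi$.
> 4. At test time, project the predicted vector onto the simplex to obtain $\widehat g(Y)$.

**Corollary 3.3** (Guarantee for the trained estimator). *If $D$ satisfies (1), then*

$$\mathbb E\|\widehat g(Y)-\pi\|_2^2\le(1+\varepsilon)R^*+2dK/Q .$$

*Let $p_k$ be the class-conditional densities. On a fresh test point $x$, the error of the classifier $\arg\max_k\widehat g_k(Y)p_k(x)$ exceeds that of the best classifier based on $(x,Y)$ by at most*

$$\sqrt{\varepsilon K/\theta+2dK^2/Q}.$$

**Remark.** For a model that outputs the true source posteriors, this classifier is the usual logit adjustment. For a symmetric prior, $K/\theta=1/\alpha$. The architecture does not depend on $C$, and training uses $C$ only through simulated test sets. Appendix C contains the proof.

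## 4 IN-DEPTH ANALYSES

**Why does a bounded degree suffice?** When the batch size is suitably randomized, we can keep each test example with probability $c$ and add simulated examples without changing the law of the data. This operation multiplies the component of order $n$ of an estimation error by $c^n$, and it cannot increase the mean squared error. We show that the second property persists for complex $c$ in a region determined by $\lambda$ alone. Averaging along a curve in this region cancels all high orders and barely changes the linear target.

**Where does $\sqrt\lambda$ come from?** In the upper bound, the complex region has a corner of angle about $\lambda^{-1/2}$ at $c=1$. In the lower bound, counts of size $\lambda$ have relative noise about $\lambda^{-1/2}$. This permits a chain of about $\sqrt\lambda$ small improvements to a detection threshold, each of which forces a polynomial to double its degree.

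**What is not covered?** The results concern the histogram form of GBBSE with exact simulation. They do not analyze the clipped logits or the reuse of training data in LSC, and the degree in (1) is far too large for practical use. Theorem 3.2 concerns a single class and takes $\alpha=\exp(-\Theta(\log^2\lambda))$. A smaller degree might suffice for a fixed $\alpha$ or for the error summed over classes.

## 5 CONCLUSION

Under Dirichlet label shift, the worst-case degree needed to match the Bayes estimator is $\exp(\lambda^{1/2+o(1)})$. For bounded $\lambda$, this establishes the assumption behind GBBSE for every black box and any number of classes. It also shows that the required nonlinearity can grow rapidly as more test data becomes available.

## REFERENCES

Anonymous. Learning label shift correction for test-agnostic long-tailed recognition. Manuscript under double-blind review.

S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.

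A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

B. Dussap, G. Blanchard, and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

J. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.*, 1989.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.

S. Garg, Y. Wu, S. Balakrishnan, and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

D. Gaver and P. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.*, 1980.

M. Jury. Reproducing kernels, de Branges–Rovnyak spaces, and norms of weighted composition operators. *Proc. AMS*, 2007.

F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

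Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

D. Sontag and D. Roy. Complexity of inference in latent Dirichlet allocation. *NeurIPS*, 2011.

F. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. *Ann. Probab.*, 1979.

## A PROOF OF THEOREM 3.1

Auxiliary notation is local to each appendix, and $\|\cdot\|$ denotes the $L^2$ norm of a random variable.

We first work in the *gamma–Poisson model of rate $\lambda$*. Draw independent $X_k\sim\mathrm{Gamma}(\alpha_k,1)$. Given $X$, draw independent $Z_{jk}\sim\mathrm{Poisson}(\lambda C_{jk}X_k)$, and observe $Y_j=\sum_kZ_{jk}$. Let $\rho_\lambda$ be the least mean squared error for $u^\top X$, and let $\rho_{\lambda,D}$ be the least error at degree $D$.

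### A.1 A complex contraction

For $a\in\mathbb C^{J\times K}$ near zero, put

$$\langle a\rangle_k=\lambda\sum_jC_{jk}a_{jk},\qquad E_a=\prod_{j,k}(1+a_{jk})^{Z_{jk}}\prod_k(1-\langle a\rangle_k)^{\alpha_k}.$$

Then $\mathbb EE_a=1$. Since $Z$ has an exponential moment, $a\mapsto E_a$ is holomorphic near zero with values in $L^2$. Let $V_n$ be the span of its Taylor coefficients of total order $n$.

**Lemma A.1.** *Suppose $|c|<1$ and*

$$\lambda\,\big|c-|c|\big|^2\le|c|(1-|c|)^2. \tag{2}$$

*Then $\|\sum_nc^nf_n\|\le\|\sum_nf_n\|$ for every finite sum with $f_n\in V_n$.*

*Proof.* The case $c=0$ follows by continuity from real $c>0$, so let $\kappa=|c|>0$. Call a kernel *positive* if it is positive semidefinite on a neighborhood of zero. Sums, products and pointwise limits of positive semidefinite kernels are positive semidefinite.

Write $a\bar b$ for the entrywise product, and set

$$h_k(a,b)=1-\langle a\rangle_k-\langle\bar b\rangle_k-\langle a\bar b\rangle_k,$$

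$$\ell_k(a,b)=-\log h_k(a,b)+\log h_k(a,0)+\log h_k(0,b).$$

The Poisson and gamma generating functions give

$$\mathcal K(a,b):=\mathbb E\,E_a\overline{E_b}=\exp\Big(\sum_k\alpha_k\ell_k(a,b)\Big).$$

Fix $k$ and omit it from the notation. We have

$$h(a,b)=(1-\langle a\rangle)(1-\langle\bar b\rangle)-\big(\langle a\rangle\langle\bar b\rangle+\langle a\bar b\rangle\big),$$

so a geometric series shows that $1/h$ is positive. With $\phi(a)=1-\frac{c-\kappa}{1-\kappa}\langle a\rangle$, direct expansion gives

$$h(ca,cb)-\kappa h(a,b)=(1-\kappa)\phi(a)\overline{\phi(b)}+\kappa(1-\kappa)\langle a\bar b\rangle-\frac{|c-\kappa|^2}{1-\kappa}\langle a\rangle\langle\bar b\rangle .$$

This kernel is positive by (2), because $\lambda\langle a\bar b\rangle-\langle a\rangle\langle\bar b\rangle$ is positive by Cauchy–Schwarz. Multiplying by $1/h(ca,cb)$ shows that

$$T(a,b)=1-\kappa\,h(a,b)/h(ca,cb)$$

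is positive. Since $T(0,0)=1-\kappa$, we have $|T|<1$ near zero. Hence $S=-\log(1-T)=\sum_{n\ge1}T^n/n$ is positive.

Represent $S$ as a Gram kernel and subtract the vector at zero from every vector. This shows that

$$S(a,b)-S(a,0)-S(0,b)+S(0,0)=\ell(a,b)-\ell(ca,cb)$$

is positive. As this holds for every $k$, the kernel

$$\mathcal K(a,b)-\mathcal K(ca,cb)=\mathcal K(ca,cb)\Big[\exp\Big(\sum_k\alpha_k\big(\ell_k(a,b)-\ell_k(ca,cb)\big)\Big)-1\Big]$$

is positive. Equivalently, $\|\sum_it_iE_{ca_i}\|\le\|\sum_it_iE_{a_i}\|$ for all scalars $t_i$ and all $a_i$ near zero.

A Taylor coefficient of order $n$ is an $L^2$ limit of finite differences of $E_a$. The same differences of $E_{ca}$ converge to $c^n$ times that coefficient. Passing to the limit proves the lemma. □

### A.2 Removing the high orders

**Lemma A.2.** *Let $\beta=1/(2\sqrt{1+\lambda})$. If $4(2/(D+1))^{\beta/2}\le\eta<1$, then $\rho_{\lambda,D}\le(1-\eta)^{-2}\rho_\lambda$.*

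*Proof.* On the unit disc define

$$\omega(z)=\tanh^2\!\big(\beta\operatorname{artanh}\sqrt z\big).$$

This expression is even in $\sqrt z$, so $\omega$ is holomorphic, and $\omega(0)=0$.

Put $\zeta=\beta\operatorname{artanh}\sqrt z$ and $s=\tanh\zeta$. Then $2|\mathrm{Im}\,\zeta|<2\beta\le\arctan\lambda^{-1/2}$. Therefore $|s|<1$ and

$$\frac{2|\mathrm{Im}\,s|}{1-|s|^2}=|\tan(2\,\mathrm{Im}\,\zeta)|\le\lambda^{-1/2}.$$

Since $|s^2-|s|^2|=2|s||\mathrm{Im}\,s|$, every value $c=\omega(z)$ satisfies (2).

Choose $\mathrm{Re}\sqrt z\ge0$, and let $w=\big((1-\sqrt z)/(1+\sqrt z)\big)^\beta$. Then $\mathrm{Re}\,w\ge0$ and $|w|\le|1-z|^\beta$, so

$$|1-\omega(z)|=4|w|/|1+w|^2\le4|1-z|^\beta. \tag{3}$$

Let $\sigma$ be the Fejér probability measure on the unit circle, with Fourier coefficients $(1-|n|/(D+1))_+$. Put $r=D/(D+1)$ and $\gamma_n=\int\omega(rz)^n\,d\sigma(z)$. Since $\omega^n$ vanishes to order $n$ at zero, $\gamma_n=0$ for $n>D$. Also,

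$$\int|1-rz|^2d\sigma=1-r^2\le2/(D+1).$$

By (3) and Jensen's inequality, $|1-\gamma_1|\le\eta$.

Gamma–Poisson conjugacy gives $\mathbb E[u^\top X\mid Z]=u^\top\alpha+L$, where

$$L=\frac1{1+\lambda}\sum_{j,k}u_k(Z_{jk}-\lambda\alpha_kC_{jk})\in V_1 .$$

The estimator $u^\top\alpha+g(Y)$ therefore has error $v+\|L-g\|^2$, where $v\ge0$ does not depend on $g$. Polynomials are dense in $L^2(Y)$ because $Y$ has an exponential moment. So we may take $g$ to be a polynomial, of unrestricted degree, whose error is arbitrarily close to $\rho_\lambda$.

When $a_{jk}=a_j$, the variable $E_a$ depends only on $Y$. Its coefficient of $\prod_ja_j^{m_j}$ is $\prod_j\binom{Y_j}{m_j}$ plus terms of lower degree. Consequently $g=\sum_ng_n$, where $g_n\in V_n$ is a polynomial in $Y$ of degree at most $n$.

Apply Lemma A.1 to $L-g$ with $c=\omega(rz)$ and average over $\sigma$:

$$\Big\|\gamma_1L-\sum_{n\le D}\gamma_ng_n\Big\|\le\|L-g\| .$$

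Dividing by $\gamma_1$ and taking real parts proves the lemma. □

### A.3 Returning to a fixed batch size

We need one more fact:

$$\rho_{c\lambda}\le c^{-2}\rho_\lambda\qquad(0<c\le1). \tag{4}$$

Gamma laws are self-decomposable (Gaver & Lewis, 1980). That is, there is $W\ge0$, independent of $X$, such that $cX+W$ has the law of $X$. Given data of rate $c\lambda$, draw $W$ and add independent Poisson counts with means $\lambda CW$. The result is data of rate $\lambda$ for $cX+W$. Apply the Bayes estimator, subtract $u^\top W$ and divide by $c$. This proves (4).

Set $\eta=\varepsilon/25$. By (1), Lemma A.2 applies at every rate up to $\lambda$, and $D\ge4(1+\lambda)^2/\eta^4$.

If $M\le D$, the theorem is immediate, because $\prod_j\binom{Y_j}{y_j}$ is the indicator of $Y=y$ and has degree $M$. We may thus assume

$$M\ge4(1+\lambda)^2/\eta^4,\qquad\text{and hence}\qquad\theta\ge4(1+\lambda)/\eta^4 .$$

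Adding a constant to all entries of $u$ changes neither risk, so assume $u^\top\alpha=0$. Write $B(n)$ and $B_D(n)$ for the two multinomial risks at batch size $n$. Both are nonincreasing in $n$. For $B_D$, this holds because averaging a polynomial over random subsamples does not raise its degree, by the hypergeometric factorial moment formula.

Let $V=B(0)=\mathbb E(u^\top\pi)^2$. If all $M$ labels were revealed, the Bayes error would be $V\theta/(\theta+M)$. Hence $V\le(1+\lambda)B(M)$.

In the gamma–Poisson model of rate $\ell$, put $S=\sum_kX_k$, $\pi=X/S$ and $n=\sum_jY_j$. Given $n$, the pair $(\pi,Y)$ follows the multinomial model and is independent of $S$. Moreover,

$$s_n:=\mathbb E[S\mid n]=\frac{\theta+n}{1+\ell},\qquad\mathbb Es_n=\theta,\qquad\mathbb Es_n^2\le\theta^2+\theta .$$

For every $g$,

$$\mathbb E(u^\top X-g)^2=\mathbb E(s_nu^\top\pi-g)^2+V\,\mathbb E\,\mathrm{Var}(S\mid n), \tag{5}$$

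and the last term lies in $[0,\theta V]$.

Take $\ell_\pm=(1\pm\eta)\lambda$. At these rates, $n$ has mean $(1\pm\eta)M$ and variance at most $4M(1+\lambda)$. By Chebyshev's inequality, $\mathbb P_{\ell_-}(n>M)$ and $\mathbb P_{\ell_+}(n<M)$ are both at most $\eta^2/(1+\lambda)$.

At rate $\ell_-$, Cauchy–Schwarz gives $\mathbb E[s_n;n\le M]\ge(1-2\eta)\theta$. So (5) yields

$$\rho_{\ell_-,D}\ge\mathbb E[s_n^2;n\le M]\,B_D(M)\ge(1-2\eta)^2\theta^2B_D(M).$$

At rate $\ell_+$, we have $s_n\le\theta$ whenever $n<M$. So (5) yields

$$\rho_{\ell_+}\le(\theta^2+\theta)B(M)+\frac{\theta^2\eta^2V}{1+\lambda}+\theta V\le(1+\eta)\theta^2B(M).$$

Combining these bounds with Lemma A.2 and (4) gives

$$B_D(M)\le\frac{(1+\eta)^3}{(1-\eta)^4(1-2\eta)^2}\,B(M)\le(1+\varepsilon)B(M).\qquad\square$$

## B PROOF OF THEOREM 3.2

### B.1 The instance

Let $\eta\in(0,1)$ be a constant to be chosen from $\Gamma$. All inequalities below are for $\lambda$ sufficiently large in terms of $\eta$. Set

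$$x=e^{100\log^2\lambda},\qquad n=\lceil x^3\lambda^{16}\rceil,\qquad N=7n,\qquad\alpha=\frac1{Nx\lambda},$$

$$\delta=\frac{10\log x}{\eta\sqrt\lambda},\qquad\gamma=3+24\delta,\qquad\lambda_U=\frac\lambda{1+\gamma},\qquad\lambda_W=\gamma\lambda_U .$$

Note that $3<\gamma\le4$, $\delta\ge\lambda^{-1/2}$ and $N\le x^3\lambda^{17}$.

Take a complete $N$-ary tree of height $L$, to be chosen in B.2. Each vertex $v$ is a class with an independent weight $X_v\sim\mathrm{Gamma}(\alpha,1)$. Given the weights, draw independent counts

$$U_v\sim\mathrm{Poisson}(\lambda_UX_v),\qquad W_v\sim\mathrm{Poisson}(\lambda_WX_v).$$

At each internal vertex we observe

$$Y_v=W_v+\sum_{c\text{ child of }v}U_c .$$

The target is the weight $X_o$ of the root $o$. Let $a_v$ be the indicator that $(U_v,W_v)\ne(0,0)$. Then $\mathbb P(a_v=1)\le\alpha\lambda=1/(Nx)$.

### B.2 A deep estimator has small error

**Lemma B.1.** *For $L$ large enough, some Lipschitz function of $Y$ estimates $X_o$ with mean squared error at most $(1000\eta+10/\lambda)\alpha$.*

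*Proof.* Put $t_h=\eta\lambda(1-\delta)^{h-L}$ for $0\le h\le L$. At the leaves let $\widehat U_v=0$. At height $h\ge1$ let

$$\widehat U_v=\frac1\gamma\Big(Y_v-\sum_c\widehat U_c-(3+6\delta)t_{h-1}\Big)_+ .$$

For $v$ at height $h$, let $b_v$ be the distance from $(U_v-\widehat U_v)/t_h$ to the interval $[0,a_v]$. Set

$$p=18\log\lambda,\qquad\mu=x^{-1/4},\qquad\psi(y)=(y+\delta)^px^y\,\mathbf 1[y>0].$$

We have $\psi(y)\le x^{2y}$, since $y+\delta\le e^y$ and $p\le\log x$. We prove by induction on the height that

$$N\,\mathbb E[x^{a_v}\psi(b_v)]\le\mu. \tag{6}$$

At a leaf, the left side is at most $Nx\,\mathbb E[x^{2U_v/t_0};U_v>t_0]$. This tends to zero as $L\to\infty$, because $U_v$ has an exponential moment. Fix $L\ge1$ so that (6) holds at the leaves.

Put $\nu=\mu\delta^{-p}$, so that $\nu^2\le\mu e^{-7\log^2\lambda}\le1$. Wherever (6) holds, it implies

$$N\,\mathbb E[x^{a_v+b_v};b_v>0]\le\nu,\qquad\mathbb Ex^{a_v+b_v}\le1+2/N. \tag{7}$$

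Now let $v$ have height $h\ge1$, and assume (6) for its children. Write

$$t=t_{h-1},\qquad A=\sum_ca_c,\qquad B=\sum_cb_c,\qquad S=\sum_c(U_c-\widehat U_c).$$

Then $-Bt\le S\le(A+B)t$. The subtrees are independent, so (7) gives $\mathbb Ex^{A+B}\le8$. The same bound holds when the sums run over any subset of the children.

Let $\Delta=U_v-W_v/\gamma$ and $\kappa=(|\Delta|/t-\delta)_+$. Then

$$U_v-\widehat U_v=\min\Big\{U_v,\ \Delta+\frac{(3+6\delta)t-S}{\gamma}\Big\}.$$

Using $(3+8\delta)/\gamma+\delta\le1-\delta$ and $\gamma\le4$, the second entry of the minimum lies between

$$-\kappa t-(A+B-3-2\delta)t/\gamma\qquad\text{and}\qquad t_h+\kappa t+(B-2\delta)t/\gamma .$$

Since $\gamma t_h\ge3t$ and $t\le2t_h$, we obtain

$$b_v\le\begin{cases}\frac13(A+B-3-2\delta)_+,&a_v=0,\\[2pt] \frac13\big((A-3)_++B-2\delta\big)_++2\kappa,&a_v=1.\end{cases} \tag{8}$$

*The event $\kappa=0$.* Put $z=A+B-3(1-a_v)$. If $b_v>0$, then (8) gives $3b_v\le z$, and one of three cases occurs.

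- $A\ge4$. Then $z\ge1$, so $\psi(b_v)\le x^{2z/3}\le x^{z-1/3}$.
- $A\le3$, and at least two children have $b_c>0$. We use $\psi(b_v)\le x^z$.
- $A\le3$, and exactly one child has $b_c>0$. Then $b_v+\delta\le(b_c+\delta)/3$, so $\psi(b_v)\le3^{-p}(b_c+\delta)^px^z$.

Condition on $(U_v,W_v)$, which is independent of the children's subtrees. Sum over pairs of children in the second case and over children in the third. By (6) and (7), the conditional mean of $\psi(b_v)$ is at most

$$8x^{-3(1-a_v)}\big(x^{-1/3}+\nu^2+3^{-p}\mu\big)\le24\lambda^{-18}\mu\,x^{-3(1-a_v)} .$$

The contribution of this event to the left side of (6) is therefore at most $24\lambda^{-18}\mu(Nx^{-3}+1)\le\mu/2$.

*The event $\kappa>0$.* Here (8) gives $\psi(b_v)\le x^{A+B+4\kappa}$. For $s=\pm\lambda^{-1/2}$, the bound $e^y-1\le y+y^2$ on $[-1,1]$ gives

$$\mathbb Ee^{s\Delta}=\big(1-\lambda_U(e^s-1)-\lambda_W(e^{-s/\gamma}-1)\big)^{-\alpha}\le3/2 .$$

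Since $\delta t\ge10\sqrt\lambda\log x$,

$$\mathbb E[x^{4\kappa};\kappa>0]\le\mathbb Ee^{(|\Delta|-\delta t)/\sqrt\lambda}\le3x^{-10}.$$

This event contributes at most $24Nx^{-9}\le\mu/2$, which completes the proof of (6).

At the root, put $t=t_L=\eta\lambda$ and $\widetilde U=(\widehat U_o-2t)_+$. If $a_o+b_o\le2$, then $0\le U_o-\widetilde U\le\min(U_o,4t)$. Otherwise $b_o>0$ and

$$(U_o-\widetilde U)^2\le(a_o+b_o+2)^2t^2\le16t^2x^{a_o+b_o-2}.$$

By (7),

$$\mathbb E(U_o-\widetilde U)^2\le4t\alpha\lambda+16t^2/(Nx^2)\le20\eta\alpha\lambda^2 .$$

Finally, $\mathbb E(X_o-U_o/\lambda_U)^2=\alpha/\lambda_U$ and $\lambda_U\ge\lambda/5$. The estimator $\widetilde U/\lambda_U$ thus has the stated error. □

### B.3 Polynomials have large error

**Lemma B.2.** *There is an absolute constant $c_0>0$ such that every polynomial in $Y$ of degree less than $2^{1/(40\delta)}$ has mean squared error at least $c_0\alpha$ for $X_o$.*

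*Proof.* We construct a variable that is correlated with $X_o$ and orthogonal to all such polynomials.

*Generating series.* Attach a variable $z_v$ to each internal vertex. Set $z_v=1$ at the leaves and at the notional parent of the root. We work with formal power series in the $z_v-1$, and $\mathfrak m$ denotes the ideal they generate. For a square-integrable function $F$ of the counts on a specified vertex set $T$, define

$$\widehat F=\mathbb E\Big[F\prod_{w\in T}z_{\mathrm{parent}(w)}^{U_w}z_w^{W_w}\Big].$$

For functions on disjoint vertex sets, both these series and the $L^2$ norms multiply. If $T$ is the whole tree and $\widehat F\in\mathfrak m^m$, then $F$ is orthogonal to all polynomials in $Y$ of degree less than $m$.

*Sizes and orders.* Let $s_0=\lfloor\lambda\rfloor$. For integers $s\ge0$, put

$$\xi(s)=\lceil8\delta s\rceil,\qquad r(s)=3(s+\xi(s)),\qquad m(s)=2^{\lceil(s_0-s)_+/(2\xi(s_0))\rceil}.$$

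The function $m$ is nonincreasing. For $1\le s\le s_0$, we have $\xi(s)\le s$ and

$$m(s)\le2m(s+2\xi(s)),\qquad\mathbb P(U_v=s,\ W_v=r(s))\ge\alpha\lambda^{-3}. \tag{9}$$

To verify the second bound, let $k=s+r(s)\le7\lambda$. The negative binomial formula gives

$$\mathbb P(U_v+W_v=k)\ge\frac{\alpha}{2k}\Big(\frac\lambda{1+\lambda}\Big)^k\ge\frac{\alpha e^{-7}}{2k}.$$

Given this total, $U_v$ is binomial with success probability $1/(1+\gamma)$. Since $\gamma s\le r(s)<\gamma s+3$, its mode is $s$. The mode has probability at least $1/(k+1)$, which proves (9).

**Claim.** *For every vertex $v$ and every $1\le s\le s_0$, there are functions $G,H$ on the strict descendants of $v$, both of mean one, such that*

$$\|G\|^2\le3^7,\qquad\|H\|^2\le n,\qquad z_v^{r(s)}\widehat G\equiv\widehat H\pmod{\mathfrak m^{m(s)}}.$$

At a leaf take $G=H=1$. At an internal vertex, split the children into seven groups of $n$, and include their descendants in the groups. We first show that for a group $i$ and any integer $s'\ge0$, there are functions $G^{(i)},H^{(i)}$ on that group, of mean one, such that

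$$\|G^{(i)}\|^2\le3,\qquad\|H^{(i)}\|^2\le x\lambda^5,\qquad z_v^{s'}\widehat{G^{(i)}}\equiv\widehat{H^{(i)}}\pmod{\mathfrak m^{m(s')}}. \tag{10}$$

If $s'=0$ or $s'>s_0$, take both functions to be $1$. Otherwise, let $G_c,H_c$ be given by the claim at each child $c$ of the group, for size $s'$. Set

$$G^{(i)}=\frac1n\sum_cH_c\,\frac{\mathbf 1[a_c=0]}{\mathbb P(a_c=0)},\qquad H^{(i)}=\frac1n\sum_cG_c\,\frac{\mathbf 1[U_c=s',\,W_c=r(s')]}{\mathbb P(U_c=s',\,W_c=r(s'))}.$$

The series of the two summands for $c$ are $\widehat H_c$ and $z_v^{s'}z_c^{r(s')}\widehat G_c$, each multiplied by the same factor from the other children. This gives the congruence in (10). In each sum the terms are independent with mean one. Hence $\|G^{(i)}\|^2\le1+2$ and, by (9),

$$\|H^{(i)}\|^2\le1+3^7\lambda^3/(n\alpha)\le x\lambda^5 .$$

Now write $\xi=\xi(s)$, and apply (10) to the seven groups with sizes

$$(s_1,\dots,s_7)=(s+\xi,\ s+\xi,\ s+\xi,\ s+2\xi,\ s+2\xi,\ s,\ s-\xi).$$

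Consider the polynomial

$$\Phi(y)=(y_1+y_2+y_3)(y_4+y_5)y_6-2y_1y_2y_3-3y_4y_5y_7 .$$

Each of its monomials $y_iy_jy_k$ satisfies $s_i+s_j+s_k=r(s)$. At the all-ones vector, $\Phi=1$ and $\partial_1\Phi=\dots=\partial_5\Phi=0$.

Let $G=\prod_iG^{(i)}$. Obtain $H$ from $\Phi$ by replacing each monomial $y_iy_jy_k$ with

$$H^{(i)}H^{(j)}H^{(k)}\prod_{l\ne i,j,k}G^{(l)} .$$

Both functions have mean one, and $\|G\|^2\le3^7$. The absolute values of the coefficients of $\Phi$ sum to $11$, so $\|H\|^2\le11^2\,3^4(x\lambda^5)^3\le n$.

Series with constant term one are invertible. We can therefore write

$$\widehat H=z_v^{r(s)}\widehat G\,\Phi(y),\qquad y_i=\widehat{H^{(i)}}\big/\big(z_v^{s_i}\widehat{G^{(i)}}\big).$$

By (10), $y_6-1$ and $y_7-1$ lie in $\mathfrak m^{m(s)}$, and the other $y_i-1$ lie in $\mathfrak m^{m(s+2\xi)}$. The latter have no linear term in the expansion of $\Phi$ about the all-ones vector. By (9), $\Phi(y)\equiv1\pmod{\mathfrak m^{m(s)}}$. This proves the claim.

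*The root.* For integers $s\in[\lambda/4,\lambda/2]$, let $G_s,H_s$ be given by the claim at $o$. Put $q_s=\mathbb P(W_o=r(s))$ and $q=\sum_sq_s$. The values $r(s)$ are distinct and lie in $[3\lambda/4,3\lambda]$. Since $\lambda_W\ge3\lambda/4$, the negative binomial formula gives $q_s\ge e^{-4}\alpha/(6\lambda)$. Thus

$$e^{-4}\alpha/30\le q\le\mathbb P(a_o=1)\le1/n .$$

Define

$$F=\sum_s\Big(\mathbf 1[W_o=r(s)]\,G_s-q_s\,\frac{\mathbf 1[W_o=0]}{\mathbb P(W_o=0)}\,H_s\Big).$$

Its series is $\sum_sq_s(z_o^{r(s)}\widehat G_s-\widehat H_s)$. In this range of $s$ we have $m(s)\ge2^{1/(40\delta)}$. So $F$ is orthogonal to every polynomial $g$ covered by the lemma.

Since $\mathbb E[X_o\mid W_o]=(\alpha+W_o)/(1+\lambda_W)$,

$$\mathbb E[FX_o]=\sum_s\frac{q_sr(s)}{1+\lambda_W}\ge\frac q2 .$$

The indicators for distinct values of $W_o$ are disjoint, so $\|F\|^2\le3^7q+2q^2n\le(3^7+2)q$. Cauchy–Schwarz now gives

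$$\|X_o-g(Y)\|^2\ge\frac{(\mathbb E[FX_o])^2}{\|F\|^2}\ge\frac q{4(3^7+2)}\ge c_0\alpha.\qquad\square$$

### B.4 Returning to a fixed batch size

Assume $c_0\le1$ and choose $\eta=c_0/(3000\Gamma)$. For large $\lambda$, the bound in Lemma B.2 is at least $2\Gamma$ times the bound in Lemma B.1.

Define a confusion matrix with one output for each internal vertex and one extra output $\bot$. Class $v$ produces its parent with probability $1/(1+\gamma)$, and produces $v$ otherwise. The parent of the root and all leaf outputs are replaced by $\bot$. Add $K_0$ further classes that always produce $\bot$. Give every class the Dirichlet parameter $\alpha$, and take $M=\lfloor\lambda\theta\rfloor$.

Let $K_0\to\infty$ with the tree fixed. The variables $\theta\pi_v$ and the counts at internal vertices converge jointly in law to the variables $(X,Y)$ of B.1. All mixed moments converge as well, by the Dirichlet moment and multinomial factorial moment formulas. In particular, the error of the Lipschitz estimator in Lemma B.1 converges.

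The count of $\bot$ is $M$ minus the other counts, so it contributes no new polynomials. The limiting $Y$ has full support on the nonnegative integer lattice, so the Gram matrix of monomials of degree at most $D$ is nonsingular. Hence $\theta^2R_D(e_o)$ converges to the degree-$D$ risk in the tree model.

For large $K_0$, it follows that $R_D(e_o)>\Gamma R(e_o)$ for all $D<2^{1/(40\delta)}$. Since $1/(40\delta)=\eta\sqrt\lambda/(40000\log^2\lambda)$, the theorem follows. □

## C PROOF OF COROLLARY 3.3

Apply Theorem 3.1 and the Forster–Warmuth bound to each coordinate and sum. Projection onto the simplex cannot increase the distance to $\pi$, which proves the first claim.

We have $R^*\le\sum_k\mathrm{Var}(\pi_k)\le1/\theta$. Orthogonality of conditional expectation therefore gives

$$\mathbb E\|\widehat g-g^*\|_2^2\le\varepsilon/\theta+2dK/Q .$$

Given $Y$, a fresh example and its label have joint density $g_k^*(Y)p_k(x)$. Maximizing $\widehat g_kp_k(x)$ instead of $g_k^*p_k(x)$ loses at most $\sum_k|\widehat g_k-g_k^*|\,p_k(x)$ at each $x$. Integrating, the excess classification error is at most

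$$\mathbb E\|\widehat g-g^*\|_1\le\sqrt{K\,\mathbb E\|\widehat g-g^*\|_2^2},$$

which proves the second claim. □
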